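# A Canonical Dual Approach for Approximating Concave Quadratic Programs, with a Matching Planted-Clique Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a concave quadratic function of rank $k$ over a polytope given by $m$ inequalities in $\mathbb{R}^n$. One redundant ellipsoidal constraint, computable in polynomial time, makes the canonical dual bound accurate to a factor $O(\sqrt{k\log m})$, measured against the range of the objective. A randomized rounding finds a feasible point of the same quality. The exponent $1/2$ is best possible in two senses. Under the planted clique hypothesis, no polynomial-time algorithm reaches the factor $n^{1/2-\varepsilon}$, even when $m\le 2n$. Without any hypothesis, no fixed level of the sum-of-squares hierarchy reaches it. For polytopes with polynomially many inequalities, the Euclidean diameter can be approximated within $O((n\log n)^{1/4})$ and, under the planted clique hypothesis, not within $n^{1/4-\varepsilon}$.

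**Keywords:** concave quadratic programming, canonical duality, redundant constraints, approximation ratio, planted clique

## §1 Introduction

This article concerns the concave quadratic program $(\mathcal P)$:

$$\begin{aligned}\nu=\ \min\quad & P(x)=\tfrac12x^TQx+f^Tx\\ s.t.\quad & Ax\le b.\end{aligned}\tag{1-1}$$

Here $Q\preceq0$ is an $n\times n$ matrix of rank $k\ge1$, the matrix $A$ has rows $a_1^T,\dots,a_m^T$, and all data are rational. The feasible set $F$ is assumed bounded, and $Ax<b$ is assumed solvable. The last condition can be arranged by passing to the affine hull of $F$.

The problem $(\mathcal P)$ is NP-hard [1], so one asks how well it can be approximated. Let $\bar\nu=\max_F P$, which convex programming computes in polynomial time, and let $R=\bar\nu-\nu>0$ be the range of the objective. Following [2], we measure errors against $R$. A point $\hat x\in F$, or a lower bound $\omega\le\nu$, has *ratio* $\rho$ if, respectively,

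$$\bar\nu-P(\hat x)\ge R/\rho,\qquad\text{or}\qquad \bar\nu-\omega\le\rho R.\tag{1-2}$$

A basic instance is $P(x)=-\|x\|^2$ with $0\in F$. Then $R$ is the squared diameter of $F$, up to a factor 4.

Some subclasses admit good ratios. There is an approximation scheme when $k$ is fixed [2], and the ratio $O(\log m)$ is available when $F$ is centrally symmetric [3]. For general polytopes, inscribed ellipsoids give $O(n^2)$ [4]. Brieden et al. [5] approximate the diameter within $O(\sqrt{n/\log n})$, which corresponds to $\rho=O(n/\log n)$. They also prove that this is optimal when $F$ is known only through an oracle. For explicitly given inequalities, the known obstructions are much weaker. Brieden [6] excludes constant ratios for the diameter unless P = NP. Bellare and Rogaway [7] exclude the ratio $2^{\log^\delta n}$, for some $\delta>0$, for general quadratic programs unless NP has quasi-polynomial algorithms.

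Wang [8] applied Gao's canonical duality [9] to programs with linear constraints and one quadratic constraint. He closed by suggesting that a linearly constrained program be brought into this class by adding a redundant quadratic constraint. This raises three questions: which constraint should be added, how large a gap remains, and whether another method could do better.

We answer them for concave objectives.

- A suitable redundant ellipsoid gives a dual bound and a feasible point of ratio $O(\sqrt{k\log m})$ (Theorem 4.1).
- Under the planted clique hypothesis, no polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$, even for $m\le2n$. The ratio $k^{1/2-\varepsilon}$ would allow planted cliques of size $v^\gamma$ to be detected in $v$-vertex graphs for every $\gamma\in(0,1/2)$ (Theorem 5.4).
- Unconditionally, sum-of-squares certificates of fixed degree do not reach the ratio $n^{1/2-\varepsilon}$ (Theorem 5.5).

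The two negative results also apply to general linearly constrained quadratic programs, which contain $(\mathcal P)$. The positive result needs concavity.

The relaxation that selects our ellipsoid is the familiar combination of semidefinite programming with products of linear constraints [10][11]. Zamani [12] studies a closely related bound in terms of quadratic sets containing $F$. Our rounding combines the feasible points of Lovász and Schrijver [13] with random signs as in [3]. The new step is a choice of random direction that succeeds whenever those points fail. A similar balance between special and generic test vectors appears in [14]. Planted cliques have been used to prove hardness of sparse principal components [15] and of certifying restricted isometry [16]. Our reduction borrows the small-ball argument of [17], and its product construction follows the sequence form of games [18].

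Chapter 2 sets up the canonical dual problem, and chapter 3 extracts primal points from it. Chapter 4 gives the algorithm. Chapter 5 proves the negative results. Examples and conclusions follow in chapters 6 and 7. Throughout, $\|\cdot\|$ is the Euclidean norm, $[p]=\{1,\dots,p\}$, and $\ge$ between matrices is entrywise.

## §2 The Canonical Dual Problem

For a symmetric $m\times m$ matrix $N\ge0$, the constraint

$$E_N(x):=-(b-Ax)^TN(b-Ax)=\tfrac12x^TBx+c^Tx-\mu\le0\tag{2-3}$$

is redundant for $(\mathcal P)$. Here $B=-2A^TNA$, $c=2A^TNb$ and $\mu=b^TNb$. After it is added, the Lagrangian is

$$L(x,\lambda,\sigma)=P(x)+\lambda E_N(x)+\sigma^T(Ax-b).$$

When $Q+\lambda B\succ0$, its minimum over $x$ is the canonical dual function

$$P^d(\lambda,\sigma)=-\tfrac12(f+\lambda c+A^T\sigma)^T(Q+\lambda B)^{-1}(f+\lambda c+A^T\sigma)-\lambda\mu-b^T\sigma .$$

The canonical dual bound is

$$\nu^d(N)=\sup\{P^d(\lambda,\sigma):\ \lambda\ge0,\ \sigma\ge0,\ Q+\lambda B\succ0\}.\tag{2-4}$$

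Since $\lambda$ can be absorbed into $N$, the search for the best $N$ leads to the semidefinite program $(\mathcal D)$:

$$\begin{aligned}\max\quad&\omega\\ s.t.\quad&\begin{pmatrix}Q+B& f+c+A^T\sigma\\ (f+c+A^T\sigma)^T&-2(\mu+b^T\sigma+\omega)\end{pmatrix}\succeq0,\qquad N\ge0,\quad\sigma\ge0.\end{aligned}\tag{2-5}$$

The matrix inequality says that $L(x,1,\sigma)\ge\omega$ for all $x$. The conic dual of $(\mathcal D)$ is the program $(\mathcal R)$:

$$\begin{aligned}\min\quad& V(\bar x,\Sigma)=P(\bar x)+\tfrac12\operatorname{tr}(Q\Sigma)\\ s.t.\quad&\Sigma\succeq0,\qquad \bar s:=b-A\bar x\ge0,\qquad \bar s\bar s^T+A\Sigma A^T\ge0 .\end{aligned}\tag{2-6}$$

It is a linear semidefinite program in the variables $\bar x$ and $X=\Sigma+\bar x\bar x^T$.

**Lemma 2.1.** *Both $(\mathcal D)$ and $(\mathcal R)$ are strictly feasible, and they have a common optimal value $\nu_1\le\nu$. If $(N,\sigma,\omega)$ is strictly feasible for $(\mathcal D)$, then $B\succ0$, $Q+B\succ0$ and $\omega\le\nu^d(N)\le\nu_1$.*

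**Proof** For $(\mathcal R)$, take $A\bar x<b$ and let $\Sigma$ be a small positive multiple of $I$.

Since $F$ is nonempty and bounded, $A$ has full column rank, and $A^Ty=0$ for some $y>0$. The matrix $N_0=yy^T-\operatorname{Diag}(y)^2$ is nonnegative, and

$$-A^TN_0A=A^T\operatorname{Diag}(y)^2A\succ0.$$

For $(\mathcal D)$, take $\sigma=\mathbf 1$ and $N=\mathbf 1\mathbf 1^T+tN_0$ with $t$ large, and then take $\omega$ sufficiently negative. Conic duality now gives the common value. It is at most $\nu$ because $(x,0)$ is feasible for $(\mathcal R)$ whenever $x\in F$.

At a strictly feasible point of $(\mathcal D)$ we have $B\succ-Q\succeq0$ and $P^d(1,\sigma)\ge\omega$. Finally, every pair $(\lambda,\sigma')$ allowed in (2-4) gives the feasible point $(\lambda N,\sigma',P^d(\lambda,\sigma'))$ of $(\mathcal D)$. □

Thus the added constraint is an ellipsoid. Once the origin is moved to its center, we have a problem of the form treated in [8], and the dual Slater condition holds.

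## §3 Primal-Dual Relationship

Fix any feasible point $(\bar x,\Sigma)$ of $(\mathcal R)$. We derive two kinds of points of $F$ from it.

**Lemma 3.1.** *If $\bar s_i>0$, then $x^i:=\bar x-\Sigma a_i/\bar s_i$ lies in $F$. If $\bar s_i=0$, then $\Sigma a_i=0$.*

**Proof** Column $i$ of the last constraint in (2-6) reads $\bar s_i\bar s+A\Sigma a_i\ge0$. In the first case this is $\bar s_i(b-Ax^i)\ge0$. In the second case $-\Sigma a_i$ is a recession direction of the bounded set $F$. □

Choose a rational $k\times n$ matrix $T$ with

$$T^TT\preceq-\tfrac12Q\preceq2T^TT.\tag{3-7}$$

One is obtained from an $LDL^T$ factorization by rounding the square roots of the pivots. Put

$$H=T\Sigma T^T,\qquad \tau=\operatorname{tr}H,\qquad \ell=\lceil\log_2(24m)\rceil .$$

For the indices with $\bar s_i>0$, put

$$u_i=T(\bar x-x^i)=T\Sigma a_i/\bar s_i,\qquad \alpha=\max_i\|u_i\|^2 .$$

If $\alpha=0$, then $T\Sigma A^T=0$, so $T\Sigma=0$ and $\tau=0$.

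A large $\alpha$ means that some $x^i$ is far from $\bar x$. The next lemma shows that a small $\alpha$ allows a long step from $\bar x$ in a random direction.

**Lemma 3.2.** *Suppose $\tau>0$, and let $\xi$ be uniform on $\{-1,1\}^k$. With probability at least $1/24$,*

$$\xi^TH\xi\ge\tau/2\qquad\text{and}\qquad\max_i\ \xi^Tu_i\le\sqrt{2\alpha\ell}.\tag{3-8}$$

*For such a $\xi$, let $x^\xi$ be the last point of $F$ on the ray from $\bar x$ in the direction $\Sigma T^T\xi$. Then*

$$\alpha\,\|T(x^\xi-\bar x)\|^2\ge\frac{\tau^2}{8k\ell}.\tag{3-9}$$

**Proof** The variable $\xi^TH\xi$ is nonnegative and has mean $\tau$. Its second moment is $\tau^2+2\sum_{i\ne j}H_{ij}^2\le3\tau^2$. By the Paley–Zygmund inequality, the first condition holds with probability at least $1/12$. By Hoeffding's inequality, the second fails with probability at most $me^{-\ell}\le1/24$.

Let $h=\Sigma T^T\xi$. We have $a_i^Th=\bar s_i\,\xi^Tu_i$ when $\bar s_i>0$, and $a_i^Th=0$ otherwise. Hence $\bar x+h/\sqrt{2\alpha\ell}\in F$. Moreover,

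$$\|Th\|=\|H\xi\|\ge\frac{\xi^TH\xi}{\sqrt k}\ge\frac{\tau}{2\sqrt k}.$$

These two facts give (3-9). □

Concavity turns distances into objective values.

**Lemma 3.3.** *For all $x,x'\in F$,*

$$\|T(x-x')\|^2\le2(\bar\nu-P(x))+2(\bar\nu-P(x')).$$

**Proof** Let $x^0$ maximize $P$ on $F$. Then $\nabla P(x^0)^T(x-x^0)\le0$, so (3-7) gives $\bar\nu-P(x)\ge\|T(x-x^0)\|^2$. The same holds for $x'$, and the triangle inequality finishes the proof. □

## §4 A Computational Method

### §4.1 Compute the Ellipsoid

The strictly feasible points of Lemma 2.1 can be found with polynomial encoding length. A strictly feasible point of either program bounds the level sets of the other. Each program therefore optimizes a linear function over a convex body with known inner and outer balls, whose radii have polynomial encoding length.

The ellipsoid method [19] then produces rational points of $(\mathcal D)$ and $(\mathcal R)$ with $V-\omega\le\delta$, in time polynomial in the input length and $\log(1/\delta)$. A small step towards the center of the inner ball makes them strictly feasible.

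The number $R>0$ is rational of polynomial length, so we may take $\delta\le R/2$. Then $\bar\nu-V\ge R-\delta\ge\delta$, and consequently

$$\bar\nu-\omega\le2\,(\bar\nu-V(\bar x,\Sigma)).\tag{4-10}$$

### §4.2 A Rounding Scheme

STEP 1 Compute strictly feasible points $(N,\sigma,\omega)$ and $(\bar x,\Sigma)$ satisfying (4-10).

STEP 2 Compute $T$, $\tau$, $\alpha$ and the points $x^i$.

STEP 3 If $\tau>0$, draw $\xi$ until (3-8) holds, and compute $x^\xi$.

STEP 4 Among $\bar x$, the $x^i$ and $x^\xi$, return a point $\hat x$ of least objective value.

**Theorem 4.1.** *The scheme runs in expected polynomial time, and only STEP 3 is random. Its output satisfies $\omega\le\nu^d(N)\le\nu\le P(\hat x)$ and*

$$\bar\nu-\omega\le48\sqrt{k\ell}\;\big(\bar\nu-P(\hat x)\big).\tag{4-11}$$

*In particular, both $\nu^d(N)$ and $\hat x$ have ratio $48\sqrt{k\lceil\log_2(24m)\rceil}$.*

**Proof** STEP 3 needs at most 24 draws on average, and its tests can be made in rational arithmetic. The chain of inequalities comes from Lemma 2.1 and the feasibility of $\hat x$.

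Write $\hat R=\bar\nu-P(\hat x)$. By Lemma 3.3, each factor on the left of (3-9) is at most $4\hat R$. So $\tau\le4\sqrt{8k\ell}\,\hat R$, which also holds when $\tau=0$. By (3-7),

$$\bar\nu-V(\bar x,\Sigma)\le\bar\nu-P(\bar x)+2\tau\le\big(1+8\sqrt{8k\ell}\big)\hat R\le24\sqrt{k\ell}\,\hat R .$$

Now (4-10) gives (4-11). Both ratios follow because $\hat R\le R\le\bar\nu-\omega$. □

**Corollary 4.2.** *For a polytope given by $m$ rational inequalities in $\mathbb{R}^n$, one can find in expected polynomial time two of its points whose distance is within a factor $O((n\log m)^{1/4})$ of the diameter.*

**Proof** Take any point $x^0$ of the polytope. Apply Theorem 4.1 to $-\|x-x^0\|^2$ on the affine hull. The diameter lies between $\sqrt R$ and $2\sqrt R$. □

## §5 Hardness and Duality Gaps

We use two published results.

**(A)** (Bonami's lemma [20, Chapter 9].) A polynomial $\varphi$ of degree at most $q$ in independent uniform signs satisfies $\mathbb E\varphi^4\le9^q(\mathbb E\varphi^2)^2$. By Hölder's inequality, it follows that $(\mathbb E\varphi^2)^{1/2}\le3^q\,\mathbb E|\varphi|$.

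**(B)** (Rudelson and Vershynin [21], in the form of [22, Theorem 12.31].) There is an absolute constant $c_0$ with the following property. Let $\Phi$ be the $M\times D$ matrix of the values of $D$ orthonormal $\pm1$-valued functions at $M$ independent random points. If $M\ge c_0s\ln^4D$, then with probability at least $1-D^{-\ln^3D}$,

$$\tfrac12M\|u\|^2\le\|\Phi u\|^2\le2M\|u\|^2\quad\text{for all } u \text{ with at most } s \text{ nonzero entries}.\tag{5-12}$$

Sort the entries of an arbitrary $u$ by magnitude and cut them into blocks of length $s$. The norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding block. So (5-12) implies

$$\|\Phi u\|\le\sqrt{2M}\,\big(\|u\|+\|u\|_1/\sqrt s\big)\quad\text{for all }u.\tag{5-13}$$

### §5.1 A Family of Polytopes

Let $G$ be a $p\times p$ matrix of signs with rows $g_1,\dots,g_p$, where $p\ge2$. Let $q\ge2$ be even, and let $\theta$ be a positive integer. For a vector $w$ indexed by the tuples $J=(j_1,\dots,j_q)\in[p]^q$, put

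$$z_i(w)=\sum_Jw_J\,G_{ij_1}\cdots G_{ij_q},\qquad i\in[p].$$

Define a polyhedral cone and a number by

$$\begin{aligned}K&=\Big\{(t,w):\ w\ge0,\ \ \sum_Jw_J\le t,\ \ z(w)\ge0,\ \ \sum_iz_i(w)\le\theta t\Big\},\\ \Gamma&=\max\{\|z(w)\|^2:\ (1,w)\in K\}.\end{aligned}\tag{5-14}$$

The cone has about $p^q$ variables but only $p$ outputs. We therefore arrange copies of it in a tree, so that the factor $p^q$ enters the dimension only once.

Fix $r\ge1$. For each word $\pi$ of length less than $r$ over $[p]$, introduce a vector variable $w_\pi\in\mathbb R^{p^q}$. Put $t_\emptyset=1$ and $t_{\pi i}=z_i(w_\pi)$. The program $(\mathcal P_r)$ is

$$\begin{aligned}\min\quad&-\sum_{|\pi|=r}t_\pi^2\\ s.t.\quad&(t_\pi,w_\pi)\in K\qquad\text{for all }|\pi|<r.\end{aligned}\tag{5-15}$$

**Lemma 5.1.** *$(\mathcal P_r)$ is an instance of $(\mathcal P)$ with $p^{q+r-1}\le n\le2p^{q+r-1}$, $m\le2n$ and $0\in F\subseteq[0,1]^n$. It has $\bar\nu=0$ and $R=\Gamma^r$.*

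**Proof** Each word contributes $p^q$ variables and $p^q+p+2\le2p^q$ inequalities. The constraints imply $0\le t_{\pi i}\le\|w_\pi\|_1\le t_\pi\le1$. The point $0$ is feasible, so $\bar\nu=0$.

Choose a small $w>0$ with more than half of its mass on $J=(1,\dots,1)$. Since $q$ is even, $z(w)>0$. The recursion $w_\pi=t_\pi w$ then satisfies all inequalities strictly.

By homogeneity, every feasible point has $\sum_it_{\pi i}^2\le\Gamma t_\pi^2$. Summing level by level gives $R\le\Gamma^r$. Equality holds for $w_\pi=t_\pi w^*$, where $w^*$ attains $\Gamma$. □

**Lemma 5.2.** *Fix $q$, and let $G$ be uniformly random. There is a constant $c_q$ such that, with probability $1-o(1)$ as $p\to\infty$,*

$$\Gamma\le c_q\big(\theta^2/p+\ln^4p\big).$$

**Proof** Consider the functions $\chi_I(g)=\prod_{j\in I}g_j$ on $\{-1,1\}^p$, for $I\subseteq[p]$ with $|I|\le q$. They are orthonormal, and their number $D$ lies between $p$ and $(p+1)^q$. Let $\Phi=(\chi_I(g_i))_{i,I}$ and $\varphi_u=\sum_Iu_I\chi_I$. If $(1,w)\in K$, then cancelling repeated indices gives a vector $u$ with

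$$z(w)=\Phi u,\qquad\|u\|_1\le1,\qquad\|\Phi u\|_1\le\theta.\tag{5-16}$$

We first show that such a $u$ has small Euclidean norm. Let

$$Y=\sup_{\|u\|_1\le1}\big(p\,\mathbb E|\varphi_u|-\|\Phi u\|_1\big)\ \ge0 ,$$

and let $\epsilon_1,\dots,\epsilon_p$ be independent uniform signs. Symmetrization and the contraction principle [23, Chapters 4 and 6] give

$$\mathbb EY\le2\,\mathbb E\sup_{\|u\|_1\le1}\sum_i\epsilon_i|\varphi_u(g_i)|\le2\,\mathbb E\max_I\Big|\sum_i\epsilon_i\chi_I(g_i)\Big|\le2\sqrt{2p\ln(2D)}.$$

By Markov's inequality, $Y\le\sqrt p\,\ln p$ with probability $1-o(1)$. On this event, (A) shows that every $u$ in (5-16) satisfies

$$\|u\|\le3^q\,\mathbb E|\varphi_u|\le3^q\big(\theta+\sqrt p\,\ln p\big)/p .$$

Now apply (B) with $M=p$ and $s=\lfloor p/(c_0\ln^4D)\rfloor$. With probability $1-o(1)$, inequality (5-13) gives $\|\Phi u\|=O(\theta/\sqrt p+\ln^2p)$ for all these $u$ at once. □

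### §5.2 Polynomial-Time Algorithms

Fix $\gamma\in(0,1/2)$. In the *null model*, a graph on $v$ vertices contains each edge independently with probability $1/2$. In the *planted model*, a uniformly random set $S$ of $\kappa=\lceil v^\gamma\rceil$ vertices of such a graph is made a clique.

Call $\gamma$ *detectable* if a randomized polynomial-time algorithm identifies each of the two models with probability at least $2/3$, for all large $v$. Cliques of size proportional to $\sqrt v$ can be found efficiently [24]. The *planted clique hypothesis* states that no $\gamma<1/2$ is detectable.

Let $p=\lfloor v/2\rfloor$, and fix disjoint vertex sets $V_1,V_2$ of size $p$. Index the rows of $G$ by $V_1$ and the columns by $V_2$. Put $G_{ij}=1$ for an edge and $G_{ij}=-1$ for a non-edge.

**Lemma 5.3.** *Fix an even $q>2/\gamma$, and let $\theta=\kappa+1$. In the planted model, with probability $1-o(1)$, there is $(1,w)\in K$ with $z(w)=z'+z''$, where $z'$ is the indicator vector of a set of size between $\kappa/3$ and $\kappa$, and where $z''\ge0$ and $\|z''\|_1\le1$.*

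**Proof** With probability $1-o(1)$, both $S_1=S\cap V_1$ and $S_2=S\cap V_2$ have at least $\kappa/3$ elements. Condition on such an $S$, and let $w$ be the uniform probability vector on $S_2^q$. Then

$$z_i(w)=\Big(\frac1{|S_2|}\sum_{j\in S_2}G_{ij}\Big)^q\ge0 .$$

This equals 1 for $i\in S_1$. For $i\notin S_1$ the signs are independent and uniform, so $\mathbb Ez_i(w)\le(3q/\kappa)^{q/2}$. Since $\gamma q/2>1$, the sum over $i\notin S_1$ has expectation $o(1)$. It is therefore at most 1 with probability $1-o(1)$, and then $\sum_iz_i(w)\le\theta$. □

We say that a quantity $R$ *can be estimated within* $\rho$ if a randomized polynomial-time algorithm returns a number in $[R/\rho,R]$ with probability at least $3/4$. A point or a lower bound of ratio $\rho$ provides such an estimate of the range.

**Theorem 5.4.** *Fix $\varepsilon\in(0,1/4)$.*

*(i) If $R$ can be estimated within $n^{1/2-\varepsilon}$ on the instances of $(\mathcal P)$ with $m\le2n$, then every $\gamma\in(1/2-\varepsilon,1/2)$ is detectable.*

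*(ii) The same conclusion holds if the diameter of a polytope given by at most $2n$ inequalities in $\mathbb{R}^n$ can be estimated within $n^{1/4-\varepsilon}$.*

*(iii) If $R$ can be estimated within $k^{1/2-\varepsilon}$ on the instances of $(\mathcal P)$ with $m\le2n$, then every $\gamma\in(0,1/2)$ is detectable.*

**Proof** Fix $\gamma$ in the stated interval, and take $q$ and $\theta$ as in Lemma 5.3. Put $U=\lceil\ln^5p\rceil$. Since $\theta^2=o(p)$, Lemmas 5.2 and 5.3 show that, with probability $1-o(1)$,

$$\Gamma\le U\ \text{ in the null model},\qquad\Gamma\ge\kappa/3\ \text{ in the planted model}.$$

For (i), choose a constant $r$ with

$$\gamma r>(1/2-\varepsilon)(q+r-1).$$

The program $(\mathcal P_r)$ can be written down in polynomial time. By Lemma 5.1, its range is at most $U^r$ in the null model and at least $(\kappa/3)^r$ in the planted model. The quotient of these numbers is $p^{\gamma r-o(1)}$, which exceeds $n^{1/2-\varepsilon}$ by a positive power of $p$. Answer "planted" exactly when the estimate exceeds $U^r$. In each model this is correct with probability at least $3/4-o(1)$.

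For (ii), keep the same $r$ and consider the polytope

$$F'=\big\{\big(x/n,\ (t_\pi(x))_{|\pi|=r}\big):\ x\in F\big\}.$$

It lies in dimension $n'=n+p^r\le2n$ and is described by at most $2n'$ inequalities. It contains $0$, and $\|x/n\|\le1$ on $F$. Its squared diameter thus lies between $R$ and $4R+4$. The assumed algorithm estimates the squared diameter within $(2n)^{1/2-2\varepsilon}$, so the threshold $8U^r$ separates the two models.

For (iii), we lower the rank by a random projection. Let $\Psi$ be an independent uniform sign matrix with $p$ columns and $k_0=\lceil\kappa^2\ln^5p\rceil$ rows. Minimize $-\|\Psi z(w)\|^2/k_0$ subject to $(1,w)\in K$. The rank is at most $k_0$, and it is positive with probability $1-o(1)$.

Fact (B) applies to $\Psi$ with $s=\kappa^2$. In the null model, (5-13) gives

$$\sqrt R\le\sqrt2\,\big(\sqrt U+\theta/\kappa\big).$$

In the planted model, (5-12) and Lemma 5.3 give

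$$\sqrt R\ge\|z'\|/\sqrt2-\|z''\|_1\ge\sqrt{\kappa/6}-1 .$$

So, with probability $1-o(1)$, we have $R\le3U$ in the first case and $R\ge\kappa/10$ in the second. The quotient is $\kappa^{1-o(1)}$, whereas $k_0^{1/2-\varepsilon}=\kappa^{1-2\varepsilon+o(1)}$. The threshold $3U$ separates the models. □

### §5.3 Redundant Constraints of Higher Degree

For $d\ge1$, let $\mathcal T_d$ be the cone of finite sums of polynomials

$$\psi(x)^2\prod_{i=1}^m(b_i-a_i^Tx)^{\beta_i},\qquad \beta_i\in\mathbb Z_{\ge0},\quad 2\deg\psi+\sum_i\beta_i\le2d .$$

Put

$$\nu_d=\sup\{\omega:\ P-\omega\in\mathcal T_d\}.$$

For $d=1$ this is the value in Lemma 2.1. The bound $\nu_d$ dominates the Lasserre and the reformulation-linearization bounds of degree $2d$. It also dominates the canonical dual bound after any number of quadratic constraints $E\le0$ with $-E\in\mathcal T_d$ have been added, because a nonnegative quadratic function is a sum of squares.

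We need a theorem of Pang [25], which strengthens that of Barak et al. [26].

**(C)** Fix $\eta\in(0,1/2)$ and an integer $\Delta$, and let $\kappa=v^{1/2-\eta}$. In the null model, with probability $1-o(1)$, there is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $\Delta$ in $y_1,\dots,y_v$ with these properties: $\tilde{\mathbb E}1=1$; it is nonnegative on squares; and it vanishes on all multiples, of degree at most $\Delta$, of

$$y_i^2-y_i,\qquad y_iy_j\ \ (ij\text{ a non-edge}),\qquad\textstyle\sum_iy_i-\kappa.\tag{5-17}$$

**Theorem 5.5.** *For every fixed $d\ge1$ and $\varepsilon\in(0,1/2)$, there are instances of $(\mathcal P)$ with $n$ arbitrarily large and $m\le2n$ such that*

$$\bar\nu-\nu_d\ge n^{1/2-\varepsilon}R .$$

**Proof** Choose a rational $\eta\in(0,\varepsilon/6]$ and a power of two $r\ge1/\varepsilon$. Let $v=2p$ tend to infinity through values for which $\kappa=v^{1/2-\eta}$ is an integer. Take $q=2$ and $\theta=\lceil8p/\kappa\rceil$.

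Write $\equiv$ for congruence modulo the polynomials (5-17). Every congruence below uses degrees bounded in terms of $d$ and $r$. Choose $\Delta$ above this bound.

First we select the graph. Draw it from the null model, and independently draw a uniform partition of the vertices into halves $V_1,V_2$. Then $G$ is uniformly random. With probability $1-o(1)$, the following all hold:

- the functional in (C) exists;
- $\Gamma=O(p^{2\eta})$, by Lemma 5.2;
- $G^TG\preceq8pI$, because the spectral norm of $G/\sqrt p$ tends to 2 in probability [27].

Fix the functional as a function of the graph alone. Put

$$Y_1=\sum_{i\in V_1}y_i,\qquad Y_2=\sum_{j\in V_2}y_j,\qquad \zeta=\kappa^{-5}\,\tilde{\mathbb E}[Y_1Y_2^4].$$

Each monomial is congruent to its square, so $\tilde{\mathbb E}$ is nonnegative on it. Hence $0\le\zeta\le1$. The sum of $y_{i_1}\cdots y_{i_5}$ over ordered tuples of distinct vertices is congruent to $\kappa(\kappa-1)\cdots(\kappa-4)$. Each such tuple lies in $V_1\times V_2^4$ with probability $1/32-o(1)$. So, for large $v$, the mean of $\zeta$ over the partition is at least $1/64$, and $\zeta\ge1/128$ with probability at least $1/128$. We may therefore fix a graph and a partition for which $\zeta\ge1/128$ and the three properties above hold.

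Next we substitute polynomials for the variables of $(\mathcal P_r)$. Let $\hat y=(y_j)_{j\in V_2}$, and put

$$w=\hat y\hat y^T/\kappa^2,\qquad z_i=z_i(w)=(g_i^T\hat y)^2/\kappa^2,\qquad w_\pi=t_\pi w .$$

Each $t_\pi$ is a product of some $z_i$, so it is a square. Each slack in (5-15) is $t_\pi$ times one of the polynomials

$$\begin{aligned}
&z_i,\qquad w_{jj'}\equiv(y_jy_{j'})^2/\kappa^2,\\
&1-\sum_Jw_J\equiv\kappa^{-2}\Big(\sum_{i\in V_1}y_i^2\Big)\big(\kappa+\|\hat y\|^2\big),\\
&\theta-\sum_iz_i\equiv\Big(\theta-\frac{8p}\kappa\Big)+\kappa^{-2}\Big(8p\sum_{i\in V_1}y_i^2+\hat y^T(8pI-G^TG)\hat y\Big).
\end{aligned}$$

Thus every slack, and hence every element of $\mathcal T_d$, becomes congruent to a sum of squares. The objective becomes $-Z^r$, where $Z=\sum_iz_i^2$. Applying $\tilde{\mathbb E}$ to $P-\omega\in\mathcal T_d$ gives

$$-\nu_d\ge\tilde{\mathbb E}[Z^r]\ge(\tilde{\mathbb E}Z)^r .$$

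The second inequality follows by repeated use of $\tilde{\mathbb E}[\psi^2]\ge(\tilde{\mathbb E}\psi)^2$.

Finally we bound $\tilde{\mathbb E}Z$. For $i\in V_1$ we have $(1-y_i)z_i^2\equiv(1-y_i)^2z_i^2$. We also have $y_i\,g_i^T\hat y\equiv y_iY_2$, since $y_iy_j\equiv0$ whenever $G_{ij}=-1$. Therefore

$$\tilde{\mathbb E}Z\ge\sum_{i\in V_1}\tilde{\mathbb E}[y_iz_i^2]=\kappa^{-4}\,\tilde{\mathbb E}[Y_1Y_2^4]\ge\kappa/128 .$$

By Lemma 5.1,

$$\frac{\bar\nu-\nu_d}{R}\ge\Big(\frac{\kappa}{128\,\Gamma}\Big)^r=\Omega\big(p^{r(1/2-3\eta)}\big),\qquad n\le2p^{r+1}.$$

Our choice of $\eta$ and $r$ gives $r(1/2-3\eta)\ge(r+1)(1/2-\varepsilon)+\varepsilon$, which proves the theorem. □

## §6 Examples

**Example 6.1.** $F=[-1,1]^n$; $P(x)=-x_1^2$.

The smallest redundant ball is $\|x\|^2-n\le0$. Its multiplier must exceed 1, and evaluating the Lagrangian at $x=0$ shows that the dual bound is at most $-n$. Since $R=1$, the ratio is at least $n$, although $k=1$. The ellipsoid

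$$(x_1^2-1)+\delta\sum_{j>1}(x_j^2-1)\le0$$

has the form (2-3) and gives a bound of at least $-1-\delta(n-1)$. So adapting the constraint to the objective can gain a factor $n$.

**Example 6.2.** $P(x)=-\|x\|^2$; $T=I$; $F$ is a cube or a simplex.

On $[-1,1]^n$, the pair $(0,I)$ solves $(\mathcal R)$. The points $x^i$ have value $-1$, while $x^\xi=\xi$ is a global minimizer.

Now take a regular simplex with vertices on the unit sphere. The pair $(0,I/n)$ consists of the mean and covariance of a uniformly random vertex. The point $x^i$ is the vertex opposite facet $i$, which is a global minimizer. Each of the two roundings is thus exact on one of these polytopes.

**Example 6.3.** $F=\{x\in W:\ x\ge-\mathbf 1\}$; $P(x)=-\|x\|^2$.

Let $m$ be even. Take a uniformly random subspace of $\mathbb{R}^m$ of dimension $m/2$, and let $W$ be its intersection with $\mathbf 1^\perp$. We identify $W$ with $\mathbb{R}^n$, where $n=m/2-1$.

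By Kashin's theorem [28, Chapter 6], with probability $1-o(1)$ we have $\|x\|=O(\|x\|_1/\sqrt m)$ throughout $W$. Since $\|x\|_1\le2m$ on $F$, it follows that $R=O(m)$.

Let $\Pi$ be the orthogonal projector onto $W$. Concentration of the lengths $\|\Pi(e_i\pm e_j)\|$ shows that, with probability $1-o(1)$, all off-diagonal entries of $\Pi$ have magnitude at most some $\delta=O(\sqrt{\log m/m})$. The pair $(0,I_n/\delta)$ is then feasible for $(\mathcal R)$, because $\mathbf 1\mathbf 1^T+\Pi/\delta\ge0$. Its value is $-n/\delta$.

Every ellipsoid of the form (2-3) therefore leaves a ratio $\Omega(\sqrt{n/\log n})$. On these instances Theorem 4.1 is sharp up to a factor $O(\log n)$.

## §7 Conclusions

For concave quadratic programs over polytopes, one well-chosen redundant ellipsoid gives the canonical dual approach the ratio $O(\sqrt{k\log m})$. When $m$ is polynomial in $n$, the exponent $1/2$ cannot be lowered by certificates of any fixed degree. Under the planted clique hypothesis it cannot be lowered by any polynomial-time algorithm, and the corresponding exponent for the diameter is exactly $1/4$.

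Three questions remain. The upper bound is proved only for $Q\preceq0$, and we do not know whether the exponent $1/2$ can be attained for indefinite $Q$. The hardness result rests on an average-case hypothesis, and it would be valuable to derive it from P ≠ NP. The logarithmic gap between Theorem 4.1 and Example 6.3 is also open.
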